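\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}

\title{The Exact Cost of Universal Measurement Compression,\\ Attained by Near-Linear Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rate of classical communication needed to simulate a quantum measurement on arbitrary inputs when shared randomness is limited and only the receiver has to learn the outcome. The result covers every measurement with a finite-dimensional input and finitely many outcomes. For a qutrit example, the rate is strictly lower than the one stated to be optimal in [Berta, Renes and Wilde, arXiv:1301.1594], so our formula corrects their non-feedback theorem. Below the new rate, the error tends to its maximum exponentially fast. With an excess $\gamma$ in both rates, $n$ uses of a fixed measurement can be simulated by non-uniform circuits of size $nP$ with diamond-norm error $2^{-n/P}$, provided that $n\ge P$, where $P$ is a polynomial in $\gamma^{-1}\log n$. The strong converse and the circuit bound also hold for feedback simulation, whose rate region is unchanged.
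\end{abstract}

\section{Introduction}

The outcome of a quantum measurement is partly information about the measured system and partly noise. Attempts to separate the two go back to Groenewold~\cite{G71}. Winter made the separation operational~\cite{W04}. A sender, Alice, holds many copies of a known state, and a receiver, Bob, is to obtain the outcomes of measuring them. The noise can be drawn from randomness that they share in advance. What has to be communicated is the mutual information $I(X:R)$ between the outcome $X$ and a system $R$ purifying the input.

Berta, Renes and Wilde removed the assumption of a known input~\cite{BRW}. They showed that $I(\cM)=\max_\rho I(X:R)$ bits per use suffice to simulate a measurement $\cM=\{M_x\}$ on all inputs, including entangled ones. This rate presumes enough shared randomness, which leaves a finer question:
\begin{quote}
\emph{How much communication does a measurement cost when shared randomness is available only at rate $S$?}
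\end{quote}
For \emph{feedback} simulation, in which Alice also learns the outcome, their answer is
\begin{equation}\label{eq:fb}
C_{\rm fb}(S)=\max\Big\{\max_\rho I(X:R),\ \max_\rho H(X)-S\Big\}.
\end{equation}
Without feedback, Bob can supply some of the noise privately. The parties choose a \emph{decomposition} $\cD$ of $\cM$ into a measurement with outcome $W$ and a classical channel from $W$ to $X$, and they simulate only the first part. This achieves
\begin{equation}\label{eq:fix}
C_{\rm fix}(S)=\inf_{\cD}\,\max_\rho\,\max\{I(W:R),\ I(W:XR)-S\},
\end{equation}
and \cite[Sec.~V\,B]{BRW} states that this rate is optimal.

The converse given there appeals to the result for a known source~\cite{WHBH}, which allows a different decomposition for every $\rho$. It therefore supports only the lower bound
\begin{equation}\label{eq:star}
C^\star(S)=\sup_\rho\,\inf_{\cD}\,\max\{I(W:R),\ I(W:XR)-S\}.
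\end{equation}
For classical channels this order of optimization is the right one~\cite{BDHSW}, since Alice can announce the type of her input. In the quantum case she cannot announce an estimate of $\rho$: doing so may destroy coherence in $R$ that the true measurement preserves. We show that \eqref{eq:star} is achievable nevertheless, that it can be smaller than \eqref{eq:fix}, and that small circuits achieve it.

\section{Summary of Results}

Let $\cM$ have a finite-dimensional input and finitely many outcomes. We prove three things.
\begin{itemize}
\item The optimal non-feedback rate is $C^\star(S)$ (Theorem~\ref{thm:main}). For a qutrit measurement and a suitable $S$, it is strictly below $C_{\rm fix}(S)$ (Proposition~\ref{prop:gap}). The achievability of \eqref{eq:fix} and the feedback formula \eqref{eq:fb} are unaffected.
\item Below the optimal rate, with or without feedback, the error approaches its maximal value exponentially fast.
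\item Both trade-off curves are approached within $\gamma$ using $P=(\gamma^{-1}\log n)^{a}$ gates per input and with error $2^{-n/P}$, whenever $n\ge P$. The exponent $a$ depends on the input dimension and the number of outcomes. The circuits contain precomputed tables, which count towards their size. We do not bound the time needed to compute these tables.
\end{itemize}

Later work on measurement compression has sharpened the one-shot bounds for a known input and extended them to networks~\cite{AJW,CG,BP}. These protocols, like that of \cite{BRW}, come without polynomial circuit bounds. Efficient codes are known for classical channels with a known source~\cite{CBK}. Strong converses are known for the communication rate alone~\cite{BDHSW,LWD}, with the exact exponent when entanglement is free~\cite{LLL}, and for the classical common information~\cite{YT}. Our converse covers the entire trade-off. Its proof uses random sampling in the spirit of~\cite{BF}.

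The lower rate rests on the following observation. Alice may perform the true measurement on a sample and then examine the \emph{post-measurement} systems, since these are discarded anyway. This need not determine $\rho$. However, among the states consistent with her data, the one of largest entropy is the worst case for every decomposition at once. She can therefore choose the decomposition for that state.

To simulate the chosen measurement, Alice forces a linear function of its outcomes to equal the shared randomness. She does so by running a decoder coherently, an idea taken from the duality between coding and simulation~\cite{Renes17} and from Regev's reduction~\cite{Regev}. Our code combines polar codes~\cite{Arikan,WG} with the staircase construction of Hassani and Urbanke~\cite{HU}. As in \cite{BRW}, we use post-selection~\cite{CKR} and reuse randomness across blocks~\cite{BDHSW}. The gate count requires polar decoding of mixed states, a problem posed in \cite{WLH}. The efficient decoders of \cite{BPQM,MPPR} treat commuting states and heralded pure states, so we prove the statement we need in Appendix~\ref{app:circuits}. That appendix is used only for the gate count.

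Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:force} develops the coding tools. The main results are proved in Section~\ref{sec:main}. Sections~\ref{sec:ext} and~\ref{sec:concl} give consequences and open questions.

\section{Preliminaries}\label{sec:prelim}

\textbf{States and Distances.} The input $A$ has dimension $d$. We write $\log$ for the binary logarithm and $h$ for the binary entropy. The fidelity $F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1$ of positive operators is subadditive in each argument and does not decrease under channels. For states, $1-F\le\frac12\|\sigma-\tau\|_1\le\sqrt{1-F^2}$.

\medskip\noindent
\textbf{Protocols.} In an $(n,c,s)$ protocol, the parties share a random variable with at most $2^s$ values, independent of the input. Alice acts on $A^{\otimes n}$ and sends one of at most $2^c$ messages, and Bob outputs a string $x^n$. Private randomness is free. The \emph{error} is the diamond-norm distance from $\cM^{\otimes n}$, a number in $[0,2]$. In a feedback protocol Alice also outputs a string, and the target gives the outcome to both parties. The \emph{size} counts arbitrary one- and two-qubit gates, qubit measurements, Boolean gates and biased coin flips.

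\medskip\noindent
\textbf{Decompositions.} A decomposition $\cD$ is a finite POVM $\{E_w\}$ together with a channel $q(x|w)$ such that $M_x=\sum_wq(x|w)E_w$. For a purification $\rho_{AR}$ of $\rho$, put
\[
\beta_{WXR}=\sum_{w,x}q(x|w)\proj w\otimes\proj x\otimes\tr_A[E_w\rho_{AR}],
\]
and let $I_\cD(\rho)=I(W:R)_\beta$ and $J_\cD(\rho)=I(W:XR)_\beta$. For fixed $\rho$, the pairs $(I_\cD,J_\cD)$ form a convex set, because a time-sharing variable can be included in $W$. If the $E_w$ are rescaled individually, then the constraints and the entropies $H(R|W)$ and $H(X|W)$ are linear in the scale factors. By Carath\'eodory's theorem, every pair is thus attained with $|W|\le|X|d^2+2$.

\medskip\noindent
\textbf{Standard Tools.} Besides Hoeffding's inequality, with and without replacement, we use the following facts.
\begin{enumerate}
\item[(T1)] A permutation-invariant state on $A^{\otimes n}$ is at most $(n+1)^{d^2}\int\rho^{\otimes n}d\rho$ for a fixed probability measure $d\rho$~\cite{CKR}.
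\item[(T2)] If a state on $PQ$ changes by $\delta\le1/2$ in trace norm, then $H(P|Q)$ changes by $O(\delta\log(|P|/\delta))$, whatever the dimension of $Q$~\cite{W16}.
\item[(T3)] If projective tests fail on a state with probabilities $\epsilon_i$, then, performed in sequence, they all succeed with probability at least $1-4\sum_i\epsilon_i$~\cite{Gao}.
\item[(T4)] For fixed $\tau$ and $\delta>0$, projectors of rank at most $2^{n(H(\tau)-\delta)}$ have weight $2^{-\Omega(n)}$ in $\tau^{\otimes n}$.
\item[(T5)] For a Reed--Solomon code of length $\ell$ and distance $\delta$ over a field of size $O(\ell)$, syndromes can be computed, and $e$ errors and $e'$ erasures with $2e+e'<\delta$ can be corrected, by circuits of size $\ell\,\mathrm{polylog}\,\ell$~\cite{Justesen,PF}.
\end{enumerate}

\section{Forcing Syndromes of Measurement Outcomes}\label{sec:force}

Let $W$ be a register of qubits and $\Sigma$ a linear map from its basis strings to $\mathbb F_2^r$. Let $\Pi_\sigma$ project onto the strings with syndrome $\sigma$, and set $Z^f=\sum_\sigma(-1)^{f\cdot\sigma}\Pi_\sigma$. The first lemma says that a party who can identify the phase pattern $f$ can also prescribe the syndrome.

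\begin{lemma}\label{lem:force}
Suppose that a decoder acting on $WQ$ identifies a uniformly random $f$ from $Z^f\ket\phi_{WQR}$ with error probability $\epsilon$. Then there are isometries $U_\sigma$ on $WQ$, depending only on $\Sigma$ and the decoder, such that
\[
\Big\|2^{-r/2}\sum_\sigma\ket\sigma\,U_\sigma\ket\phi-\sum_\sigma\ket\sigma\,\Pi_\sigma\ket\phi\ket0\Big\|\le\sqrt{2\epsilon}.
\]
They use the circuits for $\Sigma$ and for the decoder twice each, and $O(r)$ further gates.
\end{lemma}

\begin{proof}
Prepare $2^{-r/2}\sum_f(-1)^{f\cdot\sigma}\ket f$ and apply $Z^f$ controlled on this register. Run the decoder coherently, add its guess to the register, and run the decoder backwards. The last three steps map $\ket fZ^f\ket\phi$ to $Z^f\ket\phi\ket0+e_f$, where $\ket0$ denotes all auxiliary registers. The overlap with $Z^f\ket\phi\ket0$ is the success probability given $f$, so the average of $\|e_f\|^2$ is $2\epsilon$. Now
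\[
U_\sigma\ket\phi=2^{r/2}\Pi_\sigma\ket\phi\ket0+2^{-r/2}\sum_f(-1)^{f\cdot\sigma}e_f,
\]
and Parseval's identity gives the claim.
\end{proof}

\begin{definition}[Pairs and Descendants]
A \emph{pair} $(\tau,Z)$ consists of a state and a Hermitian unitary. With $\tau'=Z\tau Z$, its parameters are $z=F(\tau,\tau')$ and $\chi=H(\frac12(\tau+\tau'))-H(\tau)$. Its plus and minus children are
\[
(\tau\otimes\tau,\ Z\otimes Z)\qquad\text{and}\qquad\big(\tfrac12(\tau\otimes\tau+\tau'\otimes\tau'),\ Z\otimes1\big).
\]
After $m$ generations there are $N=2^m$ \emph{descendants}. A descendant is \emph{reliable} if $z\le N^{-4}$.
\end{definition}

The next two lemmas are proved in Appendices~\ref{app:polar} and~\ref{app:circuits}.

\begin{lemma}\label{lem:polar}
There is an absolute constant $\kappa\in(0,1/2)$ such that, for all large $N$, every pair has at least $N(\chi-N^{-\kappa})$ reliable descendants.
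\end{lemma}

\begin{lemma}\label{lem:test}
Fix the dimension of the initial pair. The two states of any reliable descendant can be distinguished, with error $O(N^{-4})$ under each hypothesis, by a circuit of size $N^{O(1)}$.
\end{lemma}

Without the size bound, Lemma~\ref{lem:test} is immediate from the Helstrom test. We now build one family of syndromes that works for all states. Below, $\Delta$ dephases the factor $\mathbb C^{2^b}$, and constants depend on $b$ and $d'$.

\begin{proposition}[Universal Syndromes]\label{prop:code}
Fix $b$ and $d'$. Let $N$ be a large power of two, let $k\ge30$, and suppose that $t=\lceil\log(bNk+1)\rceil\le\sqrt N$. Put $n_1=ktN^6$. There are linear maps $\partial$ and $\Sigma_K$, $0\le K\le bNk$, on $(\mathbb F_2^b)^{n_1}$ with the following properties. The output of $\partial$ has $O(n_1/N)$ bits, that of $\Sigma_0$ is empty, and $\Sigma_{K+1}$ extends $\Sigma_K$ by at most $n_1/(kN)$ bits.
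\begin{enumerate}
\item[(a)] For each $\Sigma_K$, one decoder identifies $f$ from $Z^f\tau^{\otimes n_1}Z^f\otimes\tau^{\otimes kN^5}$ with error at most $2^{-k}$, for all $f$ and all states $\tau$ on $\mathbb C^{2^b}\otimes\mathbb C^{d'}$ with
$K/(kN)\le H(\Delta\tau)-H(\tau)-2bN^{-\kappa}$.
\item[(b)] Let $\hat p$ be a distribution on $\mathbb F_2^b$ with $K/(kN)\ge\min\{b,H(\hat p)+2bN^{-\kappa}\}$. One classical decoder recovers $w\sim p^{\otimes n_1}$ from $(\partial w,\Sigma_Kw)$ with error at most $2^{-k}$, for all $p$ with $\|p-\hat p\|_1\le N^{-2}$.
\end{enumerate}
All maps and decoders have size $kN^{O(1)}$.
\end{proposition}

\begin{proof}
\emph{The polar basis.} Start from $g_1=(1)$ and double the length by the rule $g'_{2i-1}=(g_i,g_i)$, $g'_{2i}=(g_i,0)$. This gives a basis of $\mathbb F_2^N$. A \emph{word} consists of $N$ letters from $\mathbb F_2^b$. Using the basis on each of its $b$ bit planes in turn gives vectors $g_1,\dots,g_B$, where $B=bN$, and coordinates $u_i=g_i\cdot w$.

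Let $Z(g)\ket w=(-1)^{g\cdot w}\ket w$. Average $\tau^{\otimes N}$ over conjugation by $Z(g)$ for $g\in\operatorname{span}(g_1,\dots,g_{i-1})$, and pair the result with $Z(g_i)$. By induction, as $i$ varies these are the descendants of $b$ initial pairs. The $j$-th initial pair is $\tau$, dephased in its first $j-1$ bits, with the Pauli $Z$ on bit $j$. The $b$ values of $\chi$ sum to $H(\Delta\tau)-H(\tau)$.

\emph{The staircase.} Divide the $n_1$ letters into bundles $(\ell,j)$ of $t$ words each, where $\ell\le N^5$ and $j\le k$. The $t$ bits $u_i$ of a bundle form a symbol $u_{\ell,i,j}\in\mathbb F_{2^t}$. Diagonal $e$ consists of the symbols with $\ell+i=e$, all of which come from different bundles. It is complete if it has $Bk$ symbols. Let $\partial w$ list the symbols on incomplete diagonals, of which there are at most $B^2k$. Fix distinct nonzero $\alpha_{ij}\in\mathbb F_{2^t}$, and let $\Sigma_Kw$ list
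\[
\sum_{i,j}\alpha_{ij}^{\,r}\,u_{e-i,i,j}\qquad(0\le r<K,\ e\text{ complete}).
\]

\emph{Part (a).} On each word, $Z^f$ acts as $Z(\sum_iv_ig_i)$ for some bits $v_i$. Group these into symbols using the trace-dual basis of $\mathbb F_{2^t}$. The symbols vanish on incomplete diagonals. On a complete diagonal they are the values at the $\alpha_{ij}$ of a polynomial of degree below $K$.

Tomography on the extra copies estimates $\tau$ to within $N^{-2}$, except with probability $2^{-\Omega(kN)}$. Add $3N^{-2}$ times the identity to the estimate, normalize, and round. This gives a state $\hat\tau$, from a fixed list of $N^{O(1)}$ states, with $\tau\le(1+1/N)\hat\tau$. For each state on the list, the reliable indices and their tests are stored in the circuit. By Lemma~\ref{lem:polar} and (T2), $\hat\tau$ has at least $K/k+2$ reliable indices.

Decode the diagonals in decreasing order. When index $i$ of a word is reached, its bits $v_{i'}$ with $i'>i$ are known. If $i$ is unreliable, declare an erasure. Otherwise undo the known phases, apply a random $Z(g)$ from the span of the earlier vectors, and run the test of Lemma~\ref{lem:test}. Do this coherently on fresh ancillas, read the answer, and reverse the computation, so that the whole operation is a projective test. Then apply Reed--Solomon decoding to the diagonal.

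For the analysis, supply the correct later bits to every test. This process agrees with the real one until some diagonal contains $k$ wrong symbols. By (T3) and $\tau^{\otimes N}\le e\,\hat\tau^{\otimes N}$, a word gives a wrong answer with probability $O(N^{-3})$, independently of the other words. A given diagonal therefore has $k$ wrong symbols with probability at most $\binom{Bk}{k}O(tN^{-3})^k\le N^{-k}$. A union bound over the at most $N^5$ complete diagonals proves (a).

\emph{Part (b).} For $K=Bk$ the syndromes determine all symbols. Otherwise replace $\hat p$ as above by a rational $p'$ with $p\le(1+1/N)p'$. Consider the commuting pair formed by the marginal of $p'$ on the first $j$ bits and the flip of bit $j$. It has $\chi=1-H(W_j|W_{<j})$. The basis dual to $(g_i)$ obeys $h'_{2i-1}=(0,h_i)$ and $h'_{2i}=(h_i,h_i)$. Hence the descendants of this pair describe the problems of guessing $u_i$ from the earlier coordinates, and their fidelities bound the errors of the most likely guesses. These guesses are computed in polynomial time by Ar{\i}kan's recursion~\cite{Arikan}.

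By Lemma~\ref{lem:polar}, at most $K/k-2$ indices are unreliable. Each complete diagonal lies in a known coset of a Reed--Solomon code of distance $K+1$. Decode the diagonals in increasing order and repeat the analysis of (a). The size bounds follow from Lemma~\ref{lem:test} and (T5).
\end{proof}

\section{Universal Measurement Compression}\label{sec:main}

\subsection{Non-Feedback Simulation}

\begin{theorem}\label{thm:main}
Let $\cM$ have input dimension $d$ and a finite outcome set $X$, and let $S\ge0$.
\begin{enumerate}
\item[(i)] If $C<C^\star(S)$, there is $\eta>0$ such that, for all large $n$, every $(n,nC,nS)$ protocol has error at least $2-2^{-\eta n}$.
\item[(ii)] There is a constant $a$, depending only on $d$ and $|X|$, with the following property. Let $0<\gamma\le1/2$, $n\ge2$ and $T=\gamma^{-1}\log n$. If $n\ge T^a$, there is an $(n,\,n(C^\star(S)+\gamma),\,n(S+\gamma))$ protocol of size at most $nT^a$ and error at most $2^{-n/T^a}$.
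\end{enumerate}
\end{theorem}

The two parts follow from Propositions~\ref{prop:conv} and~\ref{prop:ach}. Both use a lemma about the post-measurement state
\[
\Theta(\rho)=\sum_x\proj x\otimes\sqrt{M_x}\,\rho\sqrt{M_x}.
\]

\begin{lemma}\label{lem:visible}
Suppose that $\|\Theta(\rho)-\Theta(\rho')\|_1\le\delta\le1/2$. Then, for every decomposition $\cD$, each of the functions $I_\cD-H$ and $J_\cD$ differs by $O(\delta\log(d|X|/\delta))$ between $\rho$ and $\rho'$.
\end{lemma}

\begin{proof}
The operators $F_{w|x}=M_x^{-1/2}q(x|w)E_wM_x^{-1/2}$ form a POVM on the support of $M_x$. Apply the instrument with Kraus operators $\sqrt{F_{w|x}}$ to $\Theta(\rho)$, and call the result $\vartheta_{WXA}$. Its block $(w,x)$ has the same nonzero eigenvalues as $q(x|w)\sqrt\rho E_w\sqrt\rho$, and hence as the block $(w,x)$ of $\beta$. Since $H(R|W)_\beta=H(R|WX)_\beta$, we obtain
\[
I_\cD(\rho)-H(\rho)=-H(A|WX)_\vartheta,\qquad J_\cD(\rho)=H(\Theta(\rho))-H(XA|W)_\vartheta.
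\]
The instrument does not increase trace distance, so (T2) applies.
\end{proof}

\begin{proposition}[Converse]\label{prop:conv}
If $C<C^\star(S)$, there is a state $\rho$ such that, on input $\rho_{AR}^{\otimes n}$, the output of every $(n,nC,nS)$ protocol has fidelity $2^{-\Omega(n)}$ with the ideal output.
\end{proposition}

\begin{proof}
The output is a mixture of product states on $X^n$ and $R^n$. We exclude the terms of low rank by counting dimensions, and the remaining terms by a test on a random sample of positions.

By Lemma~\ref{lem:visible}, the infimum in \eqref{eq:star} is continuous in $\rho$, so it exceeds $C$ for some $\rho$ of full rank. Let $\omega_{XR}$ be the ideal output for one copy. Entropies of $R$ and $XR$ refer to $\omega$. By convexity of the set of pairs $(I_\cD,J_\cD)$, there are $\theta\in[0,1]$ and $\delta>0$ with
\[
(1-\theta)I_\cD(\rho)+\theta J_\cD(\rho)\ge C+\theta S+7\delta\qquad\text{for all }\cD.
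\]
As $\rho$ has full rank, decompositions correspond exactly to representations $\omega=\sum_wp_w\,q_w\otimes\xi_w$, with distributions $q_w$ on $X$ and states $\xi_w$ on $R$. Every such representation thus satisfies
\[
\sum_wp_w\big(H(\xi_w)+\theta H(q_w)\big)\le\Phi-7\delta,\qquad\Phi:=(1-\theta)H(R)+\theta H(XR)-C-\theta S.
\]
The concave envelope of a continuous function on a compact set is the infimum of its affine majorants. Hence there is a Hermitian $G=\sum_x\proj x\otimes G_x$ such that
\begin{equation}\label{eq:G}
H(\xi)+\theta H(q)\le\tr[G(q\otimes\xi)]\ \text{ for all }q,\xi,\qquad g_0:=\tr[G\omega]\le\Phi-6\delta.
\end{equation}
By subadditivity of entropy, the first inequality extends to any $q$ and $\xi$ on several positions, with $G$ replaced by its sum over the positions.

Let $v$ comprise the message and the shared randomness. The output of the protocol is $\sum_vp_v\,q_v\otimes\xi_v$. Sort the eigenvalues of $q_v$ in decreasing order, and let $q_{v,i}$ be the part with positions in $[2^i,2^{i+1})$. It has rank at most $2^i$ and norm at most $2^{-i}$. Define $\xi_{v,j}$ likewise. There are $O(n^2)$ index pairs $(i,j)$. Write the output as $\sigma_1+\sigma_2+\sigma_3$, assigning each term $p_v\,q_{v,i}\otimes\xi_{v,j}$ to the first of the following cases that applies.

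\emph{Case 1: $j\le n(H(R)-C-\delta)$.} Fix the shared randomness. The supports of these $\xi_{v,j}$ span a space of dimension at most $2^{n(H(R)-\delta)+1}$, while the average of $\xi_v$ over the message is $\omega_R^{\otimes n}$. By (T4), $\tr\sigma_1=2^{-\Omega(n)}$.

\emph{Case 2: $i+j\le n(H(XR)-C-S-\delta)$.} The rank of $\sigma_2$ is $O(n^2)2^{n(H(XR)-\delta)}$. By (T4), $F(\sigma_2,\omega^{\otimes n})=2^{-\Omega(n)}$.

\emph{Case 3: the remaining terms.} Here $j+\theta i\ge n(\Phi-\delta)\ge n(g_0+5\delta)$. Fix a finite informationally complete POVM $\{L_y\}$ on $R$, and write $G_x=\sum_yg(x,y)L_y$ with $g$ real. The test picks $m=\lceil\varepsilon n\rceil$ random positions, for a small constant $\varepsilon>0$, measures them, and accepts if the sample mean of $g$ is at most $g_0+\delta$. It rejects $\omega^{\otimes n}$ with probability $2^{-\Omega(n)}$.

Apply the test to the subnormalized state $q_{v,i}\otimes\xi_{v,j}$, and afterwards measure the other positions too. For a fixed set of sampled positions, call the record of their outcomes \emph{heavy} if its weight is at least $2^{-n\delta}$. The other records have total weight at most $(|X||Y|)^m2^{-n\delta}=2^{-\Omega(n)}$. Given a heavy record, the unsampled positions are in a product state $q\otimes\xi$ with $\|q\|\le2^{-i+n\delta}$ and $\|\xi\|\le d^m2^{-j+n\delta}$. Therefore
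\[
H(\xi)+\theta H(q)\ge n(g_0+3\delta)-m\log d.
\]
By \eqref{eq:G}, the mean of $g$ over all $n$ positions has conditional expectation at least $g_0+5\delta/2$ if $\varepsilon$ is small. As $g$ is bounded, this mean exceeds $g_0+2\delta$ with conditional probability $\Omega(1)$.

On the other hand, the sampled positions are independent of the full outcome string. By Hoeffding's inequality, the event that the two means differ by at least $\delta$ has weight $2^{-\Omega(n)}$. The accepted heavy records thus have weight $2^{-\Omega(n)}$. So the test accepts $\sigma_3$ with weight $2^{-\Omega(n)}$, and $F(\sigma_3,\omega^{\otimes n})=2^{-\Omega(n)}$. Subadditivity of the fidelity completes the proof.
\end{proof}

\begin{proposition}[Achievability]\label{prop:ach}
Protocols with the parameters of Theorem~\ref{thm:main}(ii) exist.
\end{proposition}

\begin{proof}
Put $C=C^\star(S)$ and $b=\lceil\log(|X|d^2+2)\rceil$. Let $N,k,n_1$ be as in Proposition~\ref{prop:code}; their values are chosen at the end. We first simulate one block of $n_0=n_1+2kN^5$ inputs.

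\emph{The table of decompositions.} Choose $N^{O(1)}$ states $\rho_\nu$ forming an $N^{-2}/4$-net, and define the cells
\[
\mathcal K_\nu=\{\rho:\|\Theta(\rho)-\Theta(\rho_\nu)\|_1\le N^{-2}\}.
\]
Tomography on $kN^5$ copies of $\Theta(\rho)$ returns a $\nu$ with $\rho\in\mathcal K_\nu$, except with probability $2^{-k}$. Take a state of largest entropy in $\mathcal K_\nu$. Let $\cD_\nu$ be a decomposition with outcomes in $\mathbb F_2^b$ that comes within $1/(2N)$ of the infimum in \eqref{eq:star} for this state. Lemma~\ref{lem:visible} gives
\begin{equation}\label{eq:cell}
I_{\cD_\nu}(\rho)\le C+1/N,\qquad J_{\cD_\nu}(\rho)\le C+S+1/N\qquad\text{for all }\rho\in\mathcal K_\nu.
\end{equation}
Let $\hat p$ be the distribution of $W$ on $\rho_\nu$. The proof of that lemma obtains $W$ by measuring $\Theta(\rho)$, so throughout the cell its distribution is within $N^{-2}$ of $\hat p$. With $\zeta=3bN^{-\kappa}$, set
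\begin{align*}
K_0&=\max\{0,\lfloor kN(H(\hat p)-C-S-\zeta)\rfloor\},\\
K_1&=\max\{0,\lfloor kN(H(\hat p)-C-\zeta)\rfloor\},\\
K_2&=\min\{bNk,\lceil kN(H(\hat p)+\zeta)\rceil\}.
\end{align*}

\emph{The protocol for one block.} The shared randomness has two parts. The \emph{seed}, which will be reused, consists of a key of $\lceil3\log n_0\rceil$ bits for each input and $bn_1$ further bits. The \emph{fresh} part has at most $n_1(S+1/N)$ bits.
\begin{enumerate}
\item Alice sorts the inputs by their keys.
\item She applies $\Theta$ to the first $kN^5$ inputs and performs tomography. She sends the outcomes $x$ of these inputs and the label $\nu$.
\item She applies $V=\sum_w\ket w\otimes\sqrt{E_w}$, taken from $\cD_\nu$, to each remaining input.
\item Both parties form a value $\sigma$ for $\Sigma_{K_1}$. The prefix belonging to $\Sigma_{K_0}$ is read from the seed, and the rest from the fresh bits. Alice applies $U_\sigma$ from Lemma~\ref{lem:force}, built on decoder (a) of Proposition~\ref{prop:code}. The last $kN^5$ positions serve as the decoder's extra copies.
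\item She measures the registers $W$. She sends the outcomes on the extra copies and, for the other $n_1$ outcomes $w$, both $\partial w$ and the part of $\Sigma_{K_2}w$ beyond $\Sigma_{K_1}w$.
\item Bob combines this with $\sigma$ and runs decoder (b). He applies $q(x|w)$ to all outcomes $w$ and undoes the sorting.
\end{enumerate}
The message has at most $n_1(C+O(N^{-\kappa}))$ bits. With a sorting network for step 1, the size is $kN^{O(1)}$.

\emph{The error of one block.} Consider an ideal experiment in which $U_\sigma$ is omitted. In it, $\sigma$ is defined as $\Sigma_{K_1}w$ and overwrites the corresponding shared bits, and Bob is handed $w$. Every $\cD_\nu$ decomposes $\cM$. So for each choice of keys, this experiment implements $\cM^{\otimes n_0}$ exactly.

We use three failure probabilities, each averaged over the keys and the results of step 2. Let $\epsilon_1$ be that of decoder (a) for $K_1$ when a random $Z^f$ is applied after step 3. Let $\epsilon_2$ be that of decoder (b) in the ideal experiment. To define $\epsilon_0$, replace $V$ by
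\[
V'=\sum_{w,x}\sqrt{q(x|w)}\,\ket w_W\ket x_{X'}\ket x_X\otimes\sqrt{E_w},
\]
and use decoder (a) for $K_0$ on the systems $WX'A$ only. For $K=0$ there is nothing to decode.

On a single input $\rho$, the quantity $H(\Delta\tau)-H(\tau)$ equals $H(W)-I_{\cD_\nu}(\rho)$ for $V$. For $V'$ it equals $H(W)-J_{\cD_\nu}(\rho)$. Both identities follow by passing to the purifying systems, which are $R$ and $XR$ respectively. By \eqref{eq:cell}, all three probabilities are at most $2\cdot2^{-k}$ on inputs $\rho^{\otimes n_0}$.

Each of them is a positive linear functional of the sorted input. With $L\ge n_0^3$ possible keys, a given permutation occurs with probability at most $\binom{L+n_0-1}{n_0}L^{-n_0}\le2/n_0!$. Hence (T1) gives, for \emph{every} input,
\[
\epsilon_0,\epsilon_1,\epsilon_2\le\epsilon:=4(n_0+1)^{d^2}2^{-k}.
\]

Condition on the keys and the results of step 2, purify, and apply Lemma~\ref{lem:force} for $K_1$. On averaging, the real and ideal joint states of the seed, the outputs and the reference are within $O(\sqrt{\epsilon_1}+\epsilon_2)$ in trace norm. Next apply the lemma for $K_0$ and $V'$, trace out $WX'A$, and dephase $\sigma$. The isometries act only on the discarded systems. This shows that, in the ideal experiment, $\Sigma_{K_0}w$ is within $O(\sqrt{\epsilon_0})$ of being uniform and independent of the outputs and the reference, given the conditioning.

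Consequently, with the seed regarded as an additional output, the block is within $O(\sqrt\epsilon)$ in diamond norm of $\cM^{\otimes n_0}$ accompanied by an independent uniform seed.

\emph{Many blocks.} Use the same seed for $\lfloor n/n_0\rfloor$ blocks. Measure the leftover inputs and send their outcomes uncompressed. Replacing the blocks by ideal ones in order, we see that their errors add, because each ideal block leaves the seed independent of everything else. The seed and the leftover inputs cost $O(n_0\log n)$ bits.

Choose a power of two $N\in[T^{a_1},2T^{a_1})$ for a large constant $a_1$, and let $k=\lfloor n/N^8\rfloor$. If $a$ is large compared with $a_1$ and $n\ge T^a$, then $k\ge30$ and $t\le\log n\le\sqrt N$, and $n_0\log n=O(n/N)$. Both rates exceed their targets by $O(N^{-\kappa})\le\gamma$. The size is $nN^{O(1)}\le nT^a$, and the error is $n^{O(1)}2^{-k/2}\le2^{-n/T^a}$.
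\end{proof}

The following example adds one perfectly distinguishable input to an erasure channel. The trade-off for the erasure channel itself was found by Cuff~\cite{Cuff}.

\begin{proposition}[Strict Improvement]\label{prop:gap}
Let $\Pi=\proj0+\proj1$, and consider the qutrit measurement
\[
M_0=\tfrac14\proj0,\qquad M_1=\tfrac14\proj1,\qquad M_{\rm e}=\tfrac34\Pi,\qquad M_2=\proj2.
\]
There is $S>0$ such that $C^\star(S)<C_{\rm fix}(S)=\log(1+2^{1/3})$.
\end{proposition}

\begin{proof}
For $t\in[\frac14,1]$, let $j(t)=h(\frac14)+t-t\,h(\frac1{4t})$. Then $j'(t)=1+\log(1-\frac1{4t})$ and $j(1)=1$. So $j$ is strictly decreasing on $[\frac14,\frac12]$, and $j(t)>t$ for $t<1$. The maximum of $h(\lambda)+\lambda y$ over $\lambda\in[0,1]$ is $f(y)=\log(1+2^y)$, attained only at $\lambda=1/(1+2^{-y})$. We take $S=f(j(\frac13))-f(\frac13)$.

Let $\cD$ be any decomposition. Whenever $q(x|w)>0$, the support of $E_w$ lies in that of $M_x$. The nonzero elements thus fall into three classes:
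multiples of $\proj2$, which yield $2$;
multiples of $\proj x$ with $x\in\{0,1\}$ and $q(x|w)>0$, which yield $x$ or e;
and operators supported in $\Pi$ that always yield e.
Let $2t$ be the total trace of the second class, so that $t\in[\frac14,1]$. On $\rho=\frac\lambda2\Pi+(1-\lambda)\proj2$ we have $H(R|W)\le\lambda(1-t)$ and, by concavity, $H(X|W)\le\lambda t\,h(\frac1{4t})$. Also $H(R)=h(\lambda)+\lambda$ and $H(XR)=H(R)+\lambda h(\frac14)$. Hence
\begin{equation}\label{eq:ex}
I_\cD(\rho)\ge h(\lambda)+\lambda t,\qquad J_\cD(\rho)\ge h(\lambda)+\lambda j(t).
\end{equation}
It follows that $C_{\rm fix}(S)\ge\min_t\max\{f(t),f(j(t))-S\}=f(\frac13)$.

Now let $\cD_t$ have the elements $t\proj0$, $t\proj1$, $(1-t)\Pi$ and $\proj2$, where the first two outcomes are erased with probability $1-\frac1{4t}$. For an arbitrary $\rho$, put $\lambda=\tr[\Pi\rho]$, and let $H'\le1$ be the entropy of $\Pi\rho\Pi/\lambda$. Then $H(R|W)=\lambda(1-t)H'$ and $H(X|W)=\lambda t\,h(\frac1{4t})$, while
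\[
H(R)\le h(\lambda)+\lambda H',\qquad H(XR)\le h(\lambda)+\lambda\big(h(\tfrac14)+\tfrac14+\tfrac34H'\big).
\]
So the reverse inequalities to \eqref{eq:ex} hold for $\cD_t$ and all $\rho$. This gives $C_{\rm fix}(S)=f(\frac13)$ and
\[
C^\star(S)\le\max_\lambda\min_t\max\{h(\lambda)+\lambda t,\ h(\lambda)+\lambda j(t)-S\}.
\]
At $t=\frac13$ both terms are at most $f(\frac13)$. Each reaches this value at a single positive $\lambda$, and the two values of $\lambda$ differ. At the first, decrease $t$ slightly; at the second, increase it slightly. The minimum over $t$ is therefore strictly below $f(\frac13)$ for every $\lambda$. It is continuous in $\lambda$, so the same holds for its maximum.
\end{proof}

\subsection{Feedback Simulation}

\begin{theorem}\label{thm:fb}
Both parts of Theorem~\ref{thm:main} hold for feedback protocols, with $C_{\rm fb}(S)$ in place of $C^\star(S)$.
\end{theorem}

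\begin{proof}
For achievability, use the trivial decomposition $W=X$ in every cell. It satisfies \eqref{eq:cell} with $C=C_{\rm fb}(S)$. Alice outputs her own outcomes, which agree with Bob's in the ideal experiment.

For the converse, data processing gives $C^\star(S)\ge I(\cM)$, so Proposition~\ref{prop:conv} covers $C<I(\cM)$. Otherwise $C+S+2\delta\le H(X)$ for some $\rho$ and $\delta>0$. For each message and value of the shared randomness, list the strings that Bob outputs with probability at least $2^{-n\delta}$. The union of these lists has at most $2^{n(H(X)-\delta)}$ elements. The two parties' outputs are conditionally independent, so they agree on an unlisted string with probability at most $2^{-n\delta}$. By (T4), the ideal outputs on $\rho^{\otimes n}$ do so with probability $1-2^{-\Omega(n)}$.
\end{proof}

\section{Extensions and Applications}\label{sec:ext}

\paragraph{Vanishing Excess Rate.} The gap $\gamma$ may depend on $n$. For a fixed measurement and $0<\eta<1$, take $\gamma=n^{-\eta/a}\log n$. For large $n$, both resource costs then exceed their first-order values by at most $n^{1-\eta/a}\log n$ bits. The size is at most $n^{1+\eta}$ and the error at most $2^{-n^{1-\eta}}$.

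\paragraph{Known Sources.} For $\rho$ of full rank, the infimum in \eqref{eq:star} is the optimal rate for the known source $\rho^{\otimes n}$~\cite{WHBH}. At every rate of shared randomness, arbitrary entangled inputs therefore cost no more than the supremum over known memoryless sources.

\paragraph{Information Gain.} For $S\ge\log|X|$, the trivial decomposition shows that all three rates \eqref{eq:fb}--\eqref{eq:star} equal $I(\cM)$. The interpretation of $I(\cM)$ as the information gain of $\cM$ is thus retained. For a fixed measurement, it persists when the parties are limited to circuits of near-linear size.

\section{Conclusion}\label{sec:concl}

For finite measurements, the cost of universal non-feedback simulation is the max--min expression \eqref{eq:star}, which can be strictly smaller than the min--max expression \eqref{eq:fix}. The saving comes from adapting the decomposition to the part of the input state that remains visible after the measurement. The threshold obeys an exponential strong converse and is approached by circuits of near-linear size.

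Several questions remain. Our exponent $a$ is large, and we do not know whether polynomial-size circuits can come close to the redundancy of roughly $\sqrt n$ that unstructured feedback protocols attain. We have also not determined the exact strong converse exponent, or how large the gap between \eqref{eq:fix} and \eqref{eq:star} can be.

\appendix

\section{Speed of Polarization}\label{app:polar}

Polynomial speed of polarization was proved for classical channels in \cite{GX}, and a slower rate for quantum outputs in \cite{HR}. We follow the usual two-stage argument, tracking the fidelity together with the trace distance, which is its dual in the sense of \cite{RenesDual}.

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
Let $y=\frac12\|\tau-Z\tau Z\|_1$. Directly from the definitions, $z^+=z^2$, $y^-=y^2$ and $\chi^++\chi^-=2\chi$. The bound $z^-\le2z-z^2$ is proved in \cite{WG}. We claim that also $y^+\le2y-y^2$.

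Let $\Pi_\pm$ be the eigenprojectors of $Z$. Then $y=2\|\Pi_+\tau\Pi_-\|_1=2F(\sqrt\tau\Pi_+\sqrt\tau,\sqrt\tau\Pi_-\sqrt\tau)$. This fidelity is attained by measuring in some basis $\{e_i\}$~\cite{FC}. The vectors $\sqrt\tau e_i$ therefore decompose $\tau$ into pure states whose parameters $y_i$ have average $y$. The product of two of them has parameter
\[
\sqrt{1-(1-y_i^2)(1-y_j^2)}\le y_i+y_j-y_iy_j,
\]
and the claim follows by convexity.

Since $y^2+z^2\le1$, we have $y+z\le\sqrt2$. The Cauchy--Schwarz inequality gives
\[
\tfrac12\big(\sqrt{z^+y^+}+\sqrt{z^-y^-}\big)\le\tfrac12\sqrt{zy}\,\sqrt{(y+z)(4-y-z)}\le0.96\sqrt{zy}.
\]
Passing to purifications shows that $\chi\le h(\frac{1-z}2)\le\sqrt{1-z^2}\le\sqrt{2y}$. Take $j=\lfloor m/2\rfloor$ uniformly random steps, and put $\xi=0.96^j$. Then
\[
\chi=\mathbb E\chi_j\le\Pr[z_j\le\xi]+\sqrt{2/\xi}\;\mathbb E\sqrt{z_jy_j}\le\Pr[z_j\le\xi]+\sqrt{2\xi}.
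\]

If $z_j\le\xi$, the later fidelities are bounded by a process $\bar z$ that starts at $\xi$ and is squared or doubled at each step. While $\bar z\le1/4$, the process $\sqrt{\bar z}$ is a supermartingale. So $\bar z$ ever exceeds $\sqrt\xi$ with probability at most $\xi^{1/4}$. If it does not, each doubling multiplies $\log(1/\bar z)$ by $1-O(1/m)$, and each squaring multiplies it by $2$. Except with probability $2^{-\Omega(m)}$ there are at least $m/8$ squarings, and then $\log(1/z_m)=\Omega(2^{m/8})\ge4m$. All losses in probability are $2^{-\Omega(m)}$.
\end{proof}

\section{Circuits for the Polar Tests}\label{app:circuits}

A test can be read off from the logarithms of two states. We represent such logarithms by linear systems with internal variables, in the spirit of span programs and transducers~\cite{Reichardt,BJY}. Each of the $\log N$ generations will increase the norm of the internal variables by only a constant factor.

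Notation in this appendix is local. We take $N$ large compared with the initial dimension, and $O(\cdot)$ hides absolute constants. An operator is \emph{negligible} if its norm is $2^{-\Omega(N)}$. We write $v\preceq v'$ if $v=v'K$ with $\|K\|=O(1)$, or equivalently $vv^\dagger\le O(1)v'v'^\dagger$. Also, $\im T=(T-T^\dagger)/2i$, and $\|\cdot\|_p$ is the Schatten norm with $p=8/3$.

\subsection{Networks}

A \emph{network} for a linear map $T$ is a block matrix $\mathcal L$ together with maps $P,Q$ such that
\[
\mathcal L\binom1P=\binom T0,\qquad\mathcal L^\dagger\binom1Q=\binom{T^\dagger}0.
\]
The lower components are the internal variables and equations. The \emph{cost} on a forward signal $v$ and a backward signal $v'$, both operators, is
\[
c(T;v,v')=\|Pv\|_p^2+\|Qv'\|_p^2.
\]
Up to constants, it is monotone under $\preceq$. Only $\mathcal L$ will be implemented; $P$ and $Q$ serve the analysis.

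An operator is \emph{elementary} if, up to negligible error, it has a block encoding~\cite{GSLW} whose size and normalization are bounded by a fixed polynomial in $N$. Examples are matrices of polynomial dimension and norm acting on label registers, and negligible operators. Such an operator is its own network, at no cost. In particular, an identity that holds up to a negligible term can be made exact.

Networks pass to adjoints, direct sums and tensor products with an identity in the obvious way. For a product $T_2T_1$, make the intermediate vector an internal variable and require it to equal the output of the first network. The new maps are the columns $(P_1,T_1,P_2T_1)$ and $(Q_2,T_2^\dagger,Q_1T_2^\dagger)$. For an inverse, make the old input internal, output it, and require the old output to equal the new input. The new maps are $(1,P)T^{-1}$ and $-(1,Q)T^{-\dagger}$. A sum is the product of a row of scalars, a direct sum and a column of scalars. Since $\|\cdot\|_p^2$ is subadditive on the blocks of a column,
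\begin{align*}
c(T_2T_1;v,v')&\le c(T_1;v,T_2^\dagger v')+c(T_2;T_1v,v')+\cdots,\\
c(T^{-1};v,v')&\le c(T;T^{-1}v,T^{-\dagger}v')+\cdots,\\
c\big(\textstyle\sum_j\alpha_j\beta_jT_j;v,v'\big)&\le\textstyle\sum_jc(T_j;\alpha_jv,\bar\beta_jv')+\cdots,
\end{align*}
where the dots stand for the squared $p$-norms of the intermediate signals. In each construction below, these terms total at most a fixed polynomial $N^{C_0}$. We assume $c\ge N^{C_0}$ and absorb them into $O(c)$.

We twice use the following \emph{balancing} step. Suppose that a factor in the $j$-th term of a sum receives one signal of order $1$ and one of order $e^{-|j|/4}$. Inserting the scalars $(1+|j|)^{\pm1}$ on its two sides reduces its cost from $O(c)$ to $O(c/(1+|j|)^2)$, which is summable.

The matrix of a composite network is the direct sum of the matrices of its parts, plus elementary wiring. Our parts will be elementary or copies of $O(1)$ given networks. All copies of one matrix are implemented by a single controlled call. Each construction therefore multiplies the size, normalization and error of the block encoding by $O(1)$. It also adds a fixed polynomial to the first two and a negligible amount to the third.

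\begin{lemma}[Analytic Functions]\label{lem:fun}
Let $X_1,X_2$ be commuting Hermitian operators with spectra in an interval $\mathcal I\subseteq[-N^2,O(1)]$. Put $u=e^{3(X_1+X_2)/4}$, and suppose that $c(X_i;u,u)\le c$. Let $F(x_1,x_2)$ be a matrix of polynomial dimension that is analytic and of norm $O(1)$ when $|\im x_i|\le1/8$ and $\operatorname{Re}x_i$ is within $1$ of $\mathcal I$. Then $F(X_1,X_2)$ has a network of cost $O(c)(\theta^2+\theta'^2)$ on signals $u\,\Omega(X_1,X_2)$ and $u\,\Omega'(X_1,X_2)$, for all matrix functions with $\sup\|\Omega\|_2\le\theta$ and $\sup\|\Omega'\|_2\le\theta'$. The same holds in one variable.
\end{lemma}

\begin{proof}
Apply Cauchy's formula on a rectangle at distance $1/16$ from $\mathcal I$, with $N$-point Gauss quadrature on pieces of small constant length. Up to a negligible term,
\[
F(X_1,X_2)=\sum_{z,z'}\nu_z\nu_{z'}(z'-X_2)^{-1}F(z,z')(z-X_1)^{-1},\qquad\sup_{x\in\mathcal I}\sum_z\frac{|\nu_z|}{|z-x|^2}=O(1).
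\]
Realize this as the column $(\sqrt{\nu_z})$, followed by the inverse of $\bigoplus_z(z-X_1)$, an elementary matrix, the inverse of $\bigoplus_{z'}(z'-X_2)$, and the row $(\sqrt{\nu_{z'}})$.

The forward signal reaching $1\otimes X_i$ is $uM(X_1,X_2)$, where $M$ is the column with blocks $\sqrt{\nu_z}(z-x_i)^{-1}\Phi_z\Omega$. Here $\Phi_z$ is the identity or a quadrature for $F$ in the other variable, so $\|\Phi_z\|=O(1)$ and $\|M\|_2=O(\theta)$. Backward signals have the analogous form. Finally, for any $\tilde P$,
\[
\|(1\otimes\tilde P)M(X_1,X_2)\|_r\le\|\tilde P\|_r\sup\|M\|_2.
\]
This holds for $r=2$ by taking the partial trace over the labels, and trivially for $r=\infty$. It holds for $r=p$ by interpolation. Apply it with $\tilde P=Pu$ and $\tilde P=Qu$.
\end{proof}

\subsection{Two Constructions}

Let $H$ be Hermitian and $D\ge e^{-\Lambda}$, for an integer $\Lambda\le N^2$, with $\tr D^2=O(1)$ and $H^2\le O(1)D^2$. Put $X=\ln D$ and $u=D^{3/4}$. For integers $k$, define
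\[
a_k=(D^2+e^{2k})^{-1/4},\qquad g_k=Da_k^2,\qquad w_k=e^{k/4}a_k^{-1}g_k,\qquad G_k=a_kHa_k,
\]
and let $w=\bigoplus_kw_k$ and $G=\bigoplus_kG_k$. We say that $(D,H)$ \emph{has cost $c$} if there are networks with $c(X;u,u)\le c$ and $c(G;w,w)\le c$. Initially the labels range over $|k|\le N^3$. Each construction shortens this range by at most $2N^2$, and there are $O(\log N)$ constructions, so we suppress it.

With $b(t)=(1+e^{2t})^{1/4}$ and $\omega(t)=e^{t/4}/b(t)=\Theta(e^{-|t|/4})$, we have $w_k=u\,\omega(X-k)$. Thus $\|u\|_p$ and $\|w\|_p$ are $O(1)$, and both are signals allowed by Lemma~\ref{lem:fun}. Moreover $\|G\|=O(1)$, and
\begin{equation}\label{eq:Gw}
Gw\preceq w,\qquad\text{since }\ w_k^{-1}G_kw_k=D^{-1}Hg_k.
\end{equation}
We use the smooth step $m(t)=(1+e^{-8t})^{-1}$ and the functions
\[
\phi(t)=m(t)-m(t-1),\qquad\psi=\sqrt\phi,\qquad\mu(t)=\tfrac12\big(m(t)+m(t-1)\big).
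\]
The integer translates of $\phi$ sum to $1$, and $\phi(t)=(1-e^{-8})m(t)(1-m(t-1))=\Theta(e^{-8|t|})$. These functions are analytic for $|\im t|\le1/8$, and $b$ is analytic for $|\im t|\le1/4$. In these strips their moduli are comparable to their values at $\operatorname{Re}t$. It therefore suffices to check bounds on the real axis.

\begin{lemma}[Tensor Square]\label{lem:tensor}
If $(D,H)$ has cost $c$ and $2\Lambda\le N^2$, then $(D\otimes D,H\otimes H)$ has cost $O(c)$.
\end{lemma}

\begin{proof}
Bars refer to the tensor square. The claim for $\bar X=X_1+X_2$ is immediate. Let $l$ range over $|l|\le\Lambda+N$, and put $H^\downarrow=\sum_l\mu(X-l)H\phi(X-l)$. The sum $H^\downarrow+H^{\downarrow\dagger}$ telescopes, so up to a negligible term $\bar G=\Gamma L+(\Gamma L)^\dagger$, where $\Gamma$ and $L$ are the direct sums of
\[
\Gamma_k=\bar a_k(D\otimes H)\bar a_k,\qquad L_k=\bar a_k^{-1}(D^{-1}H^\downarrow\otimes1)\bar a_k.
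\]
Write $y=x_1-l$ and $v=x_2-(k-l)$. For a scalar function $E(y,v)$, let $[E]$ be the matrix function $\ket k\mapsto\sum_lE(y,v)\ket l\ket{k-l}$, evaluated at $(X_1,X_2)$. Its columns are orthogonal.

\emph{The factor $\Gamma$.} Up to a negligible term, $\Gamma=[F]^\dagger(1\otimes G)[F]$ with $F=\psi(y)e^{y/2}b(v)/b(y+v)$. We have $F=O(e^{-3|y|})$ and $F\,\omega(y+v)=O(e^{-3|y|})\,\omega(y)\omega(v)$. So $[F]$ is bounded and $[F]\bar w\preceq w\otimes w$. By \eqref{eq:Gw} and Lemma~\ref{lem:fun}, $c(\Gamma;\bar w,\bar w)=O(c)$.

\emph{The factor $L$.} Put
\[
E=\frac{b(y+v)}{b(v)}\,e^{-y}b(y)\mu(y),\qquad E'=\frac{b(v)}{b(y+v)}\,b(y)\phi(y).
\]
Both are bounded, and both $E\,\omega(y+v)$ and $E'\omega(y+v)$ are $O(\omega(y)\omega(v))$. Let $E_j=E\,\psi(v-j)$ and $E'_j=E'\psi(v-j)$. Functions of $v$ commute with $G_l\otimes1$. Hence, for a polynomial range of $j$ and up to a negligible term,
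\[
L=\sum_j[E_j]^\dagger(G\otimes1)[E'_j].
\]
The matrices $[E_j]$ and $[E_j']$ are bounded, and
\[
[E_j]\bar w,\ [E'_j]\bar w\ \preceq\ e^{-|j|/4}\;w\otimes\textstyle\bigoplus_{l'}w_{l'+j}.
\]
In term $j$, the factor $G\otimes1$ thus costs $O(ce^{-|j|/2})$. Each of the other two factors receives one signal $\bar w$ and one of order $e^{-|j|/4}$. Lemma~\ref{lem:fun} and balancing give $c(L;\bar w,\bar w)=O(c)$.

\emph{The product.} It remains to check that $\Gamma\bar w\preceq\bar w$ and $L\bar w\preceq\bar w$. The first follows as in \eqref{eq:Gw}. For the second, let $g(t)=e^t/b(t)^2$. Then
\[
\bar w_k^{-1}L_k\bar w_k=\sum_l\alpha_l\,(HD^{-1}\otimes1)\,\beta_l,\qquad
\alpha_l=\frac{\mu(y)e^{-y}g(v)}{g(y+v)},\quad\beta_l=\frac{\phi(y)e^{y}g(y+v)}{g(v)}.
\]
Both $\alpha_l$ and $\beta_l$ are $O(e^{-|y|})$, so the sum has norm $O(1)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Change of Scale]\label{lem:scale}
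Let $(D,H)$ have cost $c$. Put $D'=(H^2+e^{-2\Lambda})^{1/2}$, and define primed quantities from $D'$. Then there are networks with
\[
c(X';u',u')=O(c),\qquad c\big(\textstyle\bigoplus_ka_kHa'_k;\,w',w\big)=O(c).
\]
\end{lemma}

\begin{proof}
Since $D'^2\le O(1)D^2$, operator monotonicity gives $u'\preceq u$ and $g'_k\preceq g_k$. For $\lambda=e^{k+t}$ with $t\in[0,1]$, put
\[
\hat H=H/\lambda,\qquad R=(\hat H-i)^{-1}=i-i\hat HR,\qquad S_k=(G_k-i\lambda a_k^2)^{-1}=\lambda^{-1}a_k^{-1}Ra_k^{-1}.
\]
From $g_k^{-2}=1+e^{2k}D^{-2}$ we get $\|g_k^{-1}\hat HR\|=O(1)$, and hence $\|g_k^{-1}Rg_k\|=O(1)$. Therefore
\begin{equation}\label{eq:S}
S_k\,\lambda^{1/4}a_kH\preceq w_k,\qquad S_k\,\lambda^{5/4}a_kg_k\preceq w_k,
\end{equation}
and likewise for $S_k^\dagger$. By the rule for inverses, $S=\bigoplus_kS_k$ costs $O(c)$ on any signals with $Sv\preceq w$ and $S^\dagger v'\preceq w$.

\emph{The logarithm.} Let $m_k=m(X-k)$ and $n_k=1-m_k$. Let $J^\pm$ be the columns with blocks $\lambda^{1/2}a_k(m_k\pm i\hat Hn_k)$, for $-\Lambda\le k<N$. Direct multiplication gives
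\[
S_kJ_k^-=\lambda^{-1/2}a_k^{-1}(R-in_k),\qquad\im\big(J_k^{+\dagger}S_kJ_k^-\big)=(1+\hat H^2)^{-1}-(1-m_k^2).
\]
Integrating the second identity with respect to $d\lambda/\lambda$ yields, up to a negligible term,
\[
X'=X+\Big[N-X-\sum_k(1-m_k^2)\Big]-\int_0^1\im\big(J^{+\dagger}SJ^-\big)\,dt.
\]
The bracket is a bounded analytic function of $X$. The integrand is analytic in $t$, so $N$-point Gauss quadrature turns the integral into a convex combination with negligible error. It thus suffices to show, for each $t$, that $SJ^-u'\preceq w$, that $S^\dagger J^+u'\preceq w$, and that $c(J^\pm;u,w)=O(c)$.

The operators
\[
g_k^{-1}(R-in_k)=ig_k^{-1}m_k-ig_k^{-1}\hat HR,\qquad
g_k^{-1}(R-in_k)\hat H=g_k^{-1}\hat HR-i\,\frac{n_kD}{\lambda g_k}\,D^{-1}H
\]
have norm $O(1)$. As $D'^2/\lambda^2\le1+\hat H^2$, so does $g_k^{-1}(R-in_k)(1+D'/\lambda)$. Also $(D'/\lambda)^{3/4}\le O(1)(1+D'/\lambda)\,\omega(X'-k)$. Hence $w_k^{-1}S_kJ_k^-u'$ is an operator of norm $O(1)$ times $\omega(X'-k)$. Since $\sum_k\omega(X'-k)^2=O(1)$, we get $SJ^-u'\preceq w$. Replacing $i$ by $-i$ gives the second relation.

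The first summand of $J^\pm$ is a bounded analytic column function of $X$. Since $n_k=\sum_{l<k}\phi(X-l)$, the second summand is $\pm ie^{-t/2}BG\Psi$ up to a negligible term, where
\[
\Psi_l=b(X-l)\phi(X-l),\qquad B_{kl}=e^{-(k-l)/2}\,a_k/a_l\quad(-\Lambda-N\le l<k).
\]
Both are bounded analytic matrix functions, and $\Psi u\preceq w$. Moreover $B^\dagger w\preceq w$, because $w_l^{-1}B_{kl}w_k\le e^{-(k-l)/4}$. With \eqref{eq:Gw} and Lemma~\ref{lem:fun}, this gives $c(J^\pm;u,w)=O(c)$.

\emph{The mixed operator.} We have $a_kHa'_k=G_k\,a_k^{-1}a'_k$ and $a_k^{-1}a'_kw'_k=e^{k/4}a_k^{-1}g'_k\preceq w_k$. So the factor $G$ costs $O(c)$. It remains to treat $\bigoplus_ka_k^{-1}a'_k$ on the signals $w'$ and $Gw$.

Let $\phi_{k,0}=1-m(X'-k-1)$ and $\phi_{k,j}=\phi(X'-k-j)$ for $j\ge1$. These sum to $1$. Dropping the terms with $k+j>\max\{k,N\}$ changes $a_kHa'_k$ negligibly and preserves the bound just given. With $l=k+j$ and $\lambda=e^l$,
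\[
a_k^{-1}a'_k\phi_{k,j}=(a_l/a_k)\cdot\im S_l\cdot\lambda^{1/2}a_l\cdot f_{k,j},\qquad f_{k,j}=\lambda^{1/2}(1+\hat H^2)\,a'_k\phi_{k,j}.
\]
For fixed $j$, take the direct sum over $k$. The factors $a_l/a_k$ and $\lambda^{1/2}a_l$ are bounded analytic functions of $X$. The factor $f_{k,j}$ is one of $X'$, because $H^2=e^{2X'}-e^{-2\Lambda}$, and we use the network for $X'$ just constructed.

In the forward direction,
\[
f_{k,j}w'_k\preceq e^{-j/4}\lambda^{3/4}g'_l\preceq e^{-j/4}\lambda^{3/4}g_l\preceq e^{-j/4}w_l.
\]
The second relation in \eqref{eq:S} then bounds the signals produced by $S_l$ and $S_l^\dagger$ by $e^{-j/4}w_l$. In the backward direction, $(a_l/a_k)G_kw_k=e^{-j/4}\lambda^{1/4}a_lHg_k$, so the first relation in \eqref{eq:S} gives the same bound. The backward signal reaching $f_{k,j}$ is
\[
e^{-j/4}\lambda^{3/4}\hat H(1+\hat H^2)^{-1}g_k\preceq e^{-j/4}w'_l.
\]
The two inner factors thus cost $O(ce^{-j/2})$, and the two outer factors are handled by balancing. The sum over $j$ costs $O(c)$.
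\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

To a pair $(\tau,Z)$ of generation $j$ we attach $\Lambda=2^jN$, a rectangular matrix $A$, and operators $r,s\ge e^{-\Lambda}$ such that
\[
A^\dagger A=\tau,\qquad AA^\dagger\le r^2,\qquad\tfrac12(\tau+Z\tau Z)\le s^2,\qquad sZ=Zs,\qquad\tr r^2,\ \tr s^2\le2.
\]
We set $D=s\oplus r$ and $H=\left(\begin{smallmatrix}0&A^\dagger\\A&0\end{smallmatrix}\right)$, so that $H^2\le2D^2$ in every generation. Initially $A=\sqrt\tau$, and $r^2,s^2$ are their lower bounds plus $e^{-2\Lambda}$. Then $X$ and $G$ are elementary.

For the children, put $B=2^{-1/2}\binom{A\otimes A}{AZ\otimes AZ}$ and take
\begin{align*}
(A^+,r^+,s^+)&=\big(A\otimes A,\ \ r\otimes r,\ \ (B^\dagger B+e^{-4\Lambda})^{1/2}\big),\\
(A^-,r^-,s^-)&=\big(B,\ \ (BB^\dagger+e^{-4\Lambda})^{1/2},\ \ s\otimes s\big).
\end{align*}
For initial dimension $d$, the dimensions in generation $j$ are at most $(2d)^{2^j}$. The added multiples of the identity therefore have negligible trace, and all traces stay below $(1+2^{-\Omega(N)})^N\le2$. The other conditions are inherited.

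Suppose that the parent has cost $c$. Lemma~\ref{lem:tensor}, restricted to two of the four blocks, gives cost $O(c)$ for the triple $(A\otimes A,r\otimes r,s\otimes s)$. Since $Z\otimes Z$ is elementary and commutes with $s\otimes s$, the same holds for $(B,1_2\otimes r\otimes r,s\otimes s)$. Apply Lemma~\ref{lem:scale} to this triple, for which $D'=s^+\oplus r^-$. The diagonal blocks of $X$ and $X'$ supply the logarithms for both children. The off-diagonal blocks of $a_kHa_k'$ and their adjoints supply both operators $G$, using $A^+=\sqrt2\,(1\ \ 0)B$. Each child thus has cost $O(c)$. After $\log N$ generations, the cost, size and normalization are all $N^{O(1)}$.

Now let $(\tau,Z)$ be a reliable descendant. Apply Lemma~\ref{lem:scale} once more, to the triple $\big(\frac12\binom{\sqrt3A}{AZ},1_2\otimes r,s\big)$. This gives a network for $\ln\tau_0$, where $\tau_0=\frac34\tau+\frac14Z\tau Z+e^{-2\Lambda}$. With $\tau_1=Z\tau_0Z$, we obtain a network $(\mathcal L,P,Q)$ for
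\[
Y=(\ln\tau_0-\ln\tau_1)/\ln3.
\]
Since $\tau_0/3\le\tau_1\le3\tau_0$, we have $\|Y\|\le1$. Data processing under the Helstrom test, whose error is at most $z/2$, gives
\[
\ln3\cdot\tr[\tau Y]=\tr[(\tau_0-\tau_1)(\ln\tau_0-\ln\tau_1)]\ge\ln3-O(N^{-4}).
\]
Thus $v=\sqrt\tau$ satisfies $\|Yv-v\|_2^2=O(N^{-4})$. Moreover $v,Zv\preceq\tau_0^{1/2}=\tau_0^{3/8}\tau_0^{1/8}$, and $\|\tau_0^{1/8}\|_8=O(1)$. H\"older's inequality with $\frac12=\frac1p+\frac18$ turns the cost bound into $\|Pv\|_2,\|Qv\|_2\le N^{O(1)}$.

Extend $\mathcal L$ by zero to the direct sum of the physical space and its two internal spaces. The Hermitian matrix $\mathcal K=\frac12(\mathcal L+\mathcal L^\dagger)$ maps $(v,Pv,Qv)$ to $(Yv,0,0)$. Let $M=1\oplus\varepsilon^{-1}\oplus\varepsilon^{-1}$, where $\varepsilon=N^{-O(1)}$ is so small that $\varepsilon\|Pv\|_2$ and $\varepsilon\|Qv\|_2$ are at most $N^{-2}$. Then
\[
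M\mathcal KM\,(v,\varepsilon Pv,\varepsilon Qv)=(Yv,0,0).
\]
Both columns here are within $O(N^{-2})$ of $(v,0,0)$ in Hilbert--Schmidt norm. Hence the state $\tau$, placed in the physical space, has weight $1-O(N^{-4})$ on the eigenvalues of $M\mathcal KM$ above $1/2$. By the same argument, $Z\tau Z$ has weight $1-O(N^{-4})$ on those below $-1/2$.

Given a block encoding with normalization $\alpha$, these two ranges of eigenvalues can be distinguished with error $N^{-4}$ using $O(\alpha\log N)$ calls~\cite{GSLW}. Here both $\alpha$ and the size of one call are $N^{O(1)}$. \qed

\end{document}
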